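# Mechanisms that Incentivize Data Sharing When Agents Pass On Their Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy shaping deters free-riding in federated learning by giving worse models to agents who contribute less. It presumes that an agent cannot copy a better model from a partner. We ask how much data can be collected when models are copied along a network and each of $n$ agents drops out, unverifiably, with probability $\delta$. Rewarding agents individually then collects at most a constant times the network's independence number. The optimum over all mechanisms is instead governed by the Rademacher complexity of the sets of agents that a model can reach. For problems too hard for a single agent, this gives the optimum up to a factor $1+o(1)$. Our main theorem is that, for fixed $\delta$ and on every network, holding disjoint clubs of agents jointly liable comes within a factor $O(\log n)$ of the optimum. This factor is tight. Finally, every network of average degree $d$ supports $\Omega(n/\sqrt{1+\delta d})$ data, which is also tight.

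## 1 Introduction

A trained model can be copied as cheaply as the data behind it. This is a difficulty for federations that use models as rewards. Karimireddy, Guo and Jordan (2022), henceforth KGJ, showed that giving everyone the pooled model leads to catastrophic free-riding. Their remedy, *accuracy shaping*, ties the accuracy an agent receives to its contribution, and collects an amount of data linear in the number of agents. But in their framework an agent loses nothing by handing its model to a partner, who then has no reason to contribute.

The server can respond by denying the model to the partners of anyone who fails to contribute. If agents never fail by accident, this threat costs nothing. In practice agents do drop out, and the server cannot tell an accident from an excuse. Punishing every absence would leave well-connected agents with no model and hence no incentive. This leads to our question:

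> *How much data can a server collect when agents share the models they receive, and how complicated must its mechanism be?*

**Motivating example.** A health agency asks hospitals to label scans and returns a diagnostic model. Hospitals with common staff or a common contractor can use each other's copies, and these relationships overlap. In any year, some hospitals cannot spare a radiologist for labelling. When a hospital submits nothing, whose model should the agency degrade?

### 1.1 Contribution and summary of results

- We add a sharing network and unverifiable dropouts to the KGJ framework (Section 2).
- We show that individual accuracy shaping is limited by the independence number. On the complete network it collects a bounded amount of data, however many agents join (Theorem 3.3).
- We characterize the optimum over all mechanisms by a Rademacher complexity (Theorem 4.3).
- We prove that disjoint clubs are within $O(\log n)$ of optimal on every network, and construct networks where they lose $\Omega(\log n)$ (Theorem 4.5). This is the main technical result.
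- We determine the worst case for a given average degree up to a constant factor. For vertex-transitive networks we also find the sharp constant (Theorem 4.7).

### 1.2 Related Work

**Models as rewards.** Accuracy shaping has been extended to diverse data (Huang et al., 2023), richer utilities (Bornstein et al., 2023) and many private cost types (Wang et al., 2025). Chen et al. (2023) deter fabrication by corrupting the data they return. These mechanisms rely on the server controlling what each agent obtains. Hakim et al. (2026) study data exchange on a graph, but their edges specify who may trade. To our knowledge, data maximization with shared models has not been studied.

**Public goods.** The complete network corresponds to a pure public good. There, group penalties (Holmström, 1982) and the $\sqrt n$ limit on total influence (Mailath and Postlewaite, 1990; Al-Najjar and Smorodinsky, 2000) are classical. Gopalan et al. (2015) express the optimal revenue from a public project through a Khintchine constant. Theorem 4.3 is a network counterpart, proved by the virtual-value argument of Myerson (1981). Our main addition is the analysis of the resulting quantity on arbitrary networks.

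**Goods shared on networks.** Bramoullé and Kranton (2007) link voluntary provision to independent sets, which also arise in selling information (Do et al., 2024). Feldman et al. (2013) study posted prices for goods that neighbors share. Haghpanah et al. (2011) apply Myerson's method to a different network externality. We optimize over all mechanisms, and the optimum can exceed the independence number by a factor of order $\sqrt n$.

## 2 Modeling an Individual Agent

### 2.1 Learning problem

As in KGJ, training on $m\ge0$ points gives accuracy $a(m)=\max(0,b(m))\in[0,1]$. Here $b$ is continuous, nondecreasing and concave, and $a(0)=0$. We also assume that $a$ is $\ell$-Lipschitz and stays strictly below its limit $a_\infty$. Let $m^0$ be the largest $m$ with $a(m)=0$.

Each data point costs $c>0$, so no agent will collect more than $\bar m=a_\infty/c$. Put $a_0=a(\bar m)$. We call the problem *hard* if $a_0=0$, meaning that no dataset one agent could justify collecting is useful alone.

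**Example 2.1 (Generalization bound).** The running example of KGJ is $b(m)=a_\infty-2\sqrt{k/m}$. It satisfies our assumptions, has $m^0=4k/a_\infty^2$, and is hard when $ck\ge a_\infty^3/4$.

### 2.2 Agent's objective

Agents are the vertices of an undirected graph $G$, known to everyone. Write $N[i]$ for agent $i$ together with its neighbors, and $d_i$ for its degree. The *audience* of a set $T$ is $N[T]=\bigcup_{j\in T}N[j]$.

Each agent uses the best model in its neighborhood. If each $j$ receives accuracy $q_j$ and $i$ contributes $m_i$, then the utility of $i$ is
$$y_i-cm_i,\qquad\text{where } y_i=\max_{j\in N[i]}q_j .$$
Copying over several hops is covered by replacing $G$ with a power of $G$.

Independently, each agent is *unavailable* ($x_i=0$) with probability $\delta\in(0,\frac12]$ and *available* ($x_i=1$) otherwise. Only agent $i$ observes $x_i$, and unavailable agents contribute nothing. This is KGJ's model of unverifiable costs with the high cost set to infinity.

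## 3 Modeling Multiple Agents and Free-Riding on Neighbors

### 3.1 Interaction between agents and server

The server commits to a mechanism. Agents then learn their availability and contribute simultaneously. Let $M=\sum_jm_j$.

**Definition 3.1 (Mechanism).** A mechanism is a possibly randomized map from contributions to accuracies such that $a(m_j)\le q_j\le a(M)$ for all $j$. We write $\mathrm{OPT}(G)$ for the supremum of $\mathbb EM$ over all mechanisms and their pure or mixed Bayes–Nash equilibria.

The two inequalities are KGJ's individual rationality and feasibility conditions.

### 3.2 Individual accuracy shaping

**Definition 3.2 (Individual mechanism).** A mechanism is *individual* if $q_j=\min\{a(M),Q_j(m_j,\omega)\}$, where $\omega$ is the server's randomness.

In such a mechanism, other agents affect the model sent to $j$ only through the size of the pool. Standard federated learning and KGJ's known-cost mechanism both have this form.

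**Theorem 3.3 (Free-riding on neighbors).** *Let $\alpha(G)$ be the independence number of $G$. Every equilibrium of every individual mechanism satisfies*
$$\mathbb EM\le \bar m\,(\alpha(G)+1)+\ell m^0/c .$$

On the complete network this bound does not grow with $n$, so catastrophic free-riding returns. To do better, an agent's model must depend on how other agents behave.

## 4 Accuracy Shaping with Shared Models

### 4.1 Data maximization using joint liability

Give agent $i$ the *score* $\xi_i=1$ if it is available, and $\xi_i=-(1-\delta)/\delta$ otherwise. Scores have mean zero, and for every bounded random variable $Y$,
$$\mathbb E[\xi_iY]=(1-\delta)\big(\mathbb E[Y\mid x_i=1]-\mathbb E[Y\mid x_i=0]\big).\tag{1}$$
Write $\xi(S)=\sum_{i\in S}\xi_i$ and define
$$\mathcal R(G)=\mathbb E\max_{T\subseteq[n]}\xi(N[T]).$$
For $\delta=\frac12$, this is the unnormalized Rademacher complexity of the family of audiences.

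**Definition 4.1 (Release rule).** A release rule is a possibly randomized map $x\mapsto T(x)\subseteq[n]$ whose *influences*
$$\mathrm{Inf}_i=\Pr[i\in N[T(x)]\mid x_i=1]-\Pr[i\in N[T(x)]\mid x_i=0]$$
are all nonnegative. Its *value* is $v=(1-\delta)\sum_i\mathrm{Inf}_i$, which equals $\mathbb E\,\xi(N[T(x)])$ by (1).

A rule of large value $v$ gives a mechanism as follows. Set a target pool size $B$, a scale $\gamma$ and quotas $\hat m_i$ by
$$B=\frac{(a_\infty-a_0)v}{4c},\qquad \gamma=\frac{a(B)-a_0}{c},\qquad \hat m_i=\Big(\gamma\,\mathrm{Inf}_i-\frac1{cn}\Big)^+ .$$

1. If $\hat m_i>0$, let $z_i$ indicate whether $m_i\ge\hat m_i$. Otherwise draw $z_i$ independently from Bernoulli$(1-\delta)$.
2. If $\sum_iz_i\hat m_i<B$, return accuracy $a(m_j)$ to every agent $j$.
3. Otherwise return $\max\{a(m_j),a(B)\}$ to each $j\in T(z)$, and $\max\{a(m_j),a_0\}$ to everyone else.

**Lemma 4.2 (Implementation).** *For every $\varepsilon>0$ there is $K=K(a,c,\varepsilon)$ with the following property. If $v\ge K\ln(2n)$, then the construction is a mechanism, meeting one's quota exactly whenever available is an equilibrium, and*
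$$\mathbb EM\ge\frac{a_\infty-a_0-\varepsilon}{c}\,v .$$

The best rule serves the audience with the highest total score.

**Theorem 4.3 (Data maximization with shared models).** *As $n\to\infty$, uniformly over $G$ and $\delta$,*
$$\frac{a_\infty-a_0-o(1)}{c}\,\mathcal R(G)\ \le\ \mathrm{OPT}(G)\ \le\ \frac{a_\infty}{c}\,\mathcal R(G).$$
*The upper bound holds for every $n$. In particular, $\mathrm{OPT}(G)=(1-o(1))\,\bar m\,\mathcal R(G)$ for hard problems.*

With no edges, $\mathcal R(G)=(1-\delta)n$, and we recover the linear growth found by KGJ.

### 4.2 Simple mechanisms: clubs

The optimal rule solves a global optimization problem, so an agent can lose its model because of an absence far away. We compare it with a local arrangement.

The *private neighbors* of $j\in T$ are $P_j(T)=N[j]\setminus N[T\setminus\{j\}]$. These are the agents who can be reached through $j$ and through no other member of $T$.

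**Definition 4.4 (Club rule).** Fix a set $T$ of *hubs* and a nonempty *club* $C_j\subseteq P_j(T)$ for each hub. The club rule releases the model to hub $j$ exactly when at most a $\delta$ fraction of $C_j$ is unavailable. The *club number* of $G$ is
$$\kappa(G)=\max_{T}\sum_{j\in T}\sqrt{|P_j(T)|}.$$

**Theorem 4.5 (Clubs are nearly optimal).**

*(i) The best club rule has value between $\kappa(G)/5$ and $\kappa(G)/(2\sqrt\delta)$.*

*(ii) Every graph satisfies*
$$\mathcal R(G)\le\frac{14}{\delta}\,(\log_2n+3)\,\kappa(G).$$

*(iii) For every integer $H\ge1$, some graph with $2\cdot64^H\le n\le5\cdot64^H$ satisfies $\mathcal R(G)\ge H\kappa(G)/25$.*

Thus, for fixed $a$, $c$ and $\delta$, restricting the server to clubs loses a factor $\Theta(\log n)$ in the worst case.

The proof of (ii) has two steps, each costing a factor of order $\sqrt{\log n}$. First, if the club number is small, every audience can be nearly recovered from a small random sample of its hubs. Second, we replace that sample by a prediction of a second sample. The prediction is almost as accurate and reveals less about the scores, which limits the score the audience can have.

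**Remark 4.6 (When is growth linear?).** Let $r$ be the largest size of a set in which every member has a private neighbor, known as the upper irredundance number. Appendix C shows that
$$(1-\delta)r\le\mathcal R(G)\le\delta^{-1}\sqrt{nr\ln(en/r)/2}.$$
For fixed $\delta$, the server can therefore collect $\Omega(n)$ data if and only if $r=\Omega(n)$.

### 4.3 Worst-case networks

**Theorem 4.7 (Square-root law).** *Let $\Psi(G)=\sum_i(1+12\delta d_i)^{-1/2}$.*

*(i) Every graph has a release rule of value at least $\Psi(G)/18$ that runs in polynomial time. Every disjoint union of cliques has $\mathcal R(G)\le2\Psi(G)$.*

*(ii) Fix $\delta$. As $d\to\infty$, every vertex-transitive graph of degree $d$ satisfies*
$$\mathcal R(G)\ge(1-o(1))\,n\sqrt{\frac{1-\delta}{2\pi\delta d}},$$
*with asymptotic equality for disjoint cliques of size $d+1$.*

By convexity, $\Psi(G)\ge n/\sqrt{1+12\delta d}$ when the average degree is $d$. So sharing costs only a constant factor while the average agent has $O(1)$ absent neighbors. On disjoint cliques with fixed $\delta$, joint liability collects $\Theta(n/\sqrt d)$ data, whereas individual mechanisms collect $O(n/d)$.

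**Remark 4.8 (Minimum viability).** KGJ show that order $ck/a_\infty^3$ agents suffice to make Example 2.1 viable. Complete sharing raises this to at least its square, up to a factor of order $\delta$. Indeed, in a pure equilibrium on the complete graph, Theorem 4.3 and Lemma B.1 give
$$M\le\mathbb EM/(1-\delta)\le\bar m\sqrt{n/\delta}.$$
If the right side is at most $m^0$, every model is useless and nobody contributes. Collaboration therefore requires $n>16\delta\,(ck/a_\infty^3)^2$.

## 5 Discussion

When models can be copied, the server can reward only whole audiences. The data it can collect is determined by how well an audience can be fitted to a random pattern of dropouts, and disjoint clubs capture this up to a logarithmic factor. Joint liability has a cost. In KGJ's known-cost equilibrium nobody is punished, whereas a large club is denied the best model about half the time.

We assumed a known network, a common cost, and agents who choose among models without combining them. We considered unilateral deviations and the server's preferred equilibrium. Two constants remain undetermined: the leading constant of $\mathrm{OPT}$ for problems that are not hard, and the sharp constant in the square-root law without vertex-transitivity.

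# Appendix

## A Proofs from Section 3 (Free-Riding on Neighbors)

**Proof of Theorem 3.3.** Write $Q_j=Q_j(m_j,\omega)$. We may assume $Q_j\le a_\infty$. Let $Q_i'$ be the largest $Q_j$ among the neighbors of $i$, or $0$ if it has none. Then $y_i=\min\{a(M),\max(Q_i,Q_i')\}$.

By contributing nothing, agent $i$ would obtain accuracy at least $\min\{a(M-m_i),Q_i'\}$. In equilibrium, therefore,
$$c\,\mathbb Em_i\le\mathbb E(Q_i-Q_i')^++\mathbb E[a(M)-a(M-m_i)].\tag{2}$$

For each $u\ge0$, the set $\{i:Q_i'\le u<Q_i\}$ is independent. Integrating its size over $u\in[0,a_\infty]$ gives $\sum_i(Q_i-Q_i')^+\le a_\infty\alpha(G)$.

The function $\tilde a(m)=a(m)+\ell\min(m,m^0)$ is concave and vanishes at zero. Hence, for $M>0$,
$$a(M)-a(M-m_i)\le\tilde a(M)-\tilde a(M-m_i)\le\tilde a(M)\,m_i/M .$$
These terms sum to at most $a_\infty+\ell m^0$. Summing (2) over $i$ finishes the proof. ∎

## B Proofs from Section 4.1 (Data Maximization)

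We first analyze a single group. An agent is *pivotal* for an event if changing its availability changes whether the event occurs. Let $\beta(d)$ be the largest point probability of the Binomial$(d,\delta)$ distribution.

**Lemma B.1.** *Let $|C|=d+1$. Then $\xi(C)\ge0$ exactly when at most $\delta|C|$ members of $C$ are unavailable. Each member is pivotal for this event with probability $\beta(d)\ge(1+12\delta d)^{-1/2}$. Moreover,*
$$\frac{\sqrt{|C|}}5\ \le\ \mathbb E\,\xi(C)^+=(1-\delta)|C|\beta(d)\ \le\ \min\Big\{|C|,\ \frac12\sqrt{|C|/\delta}\Big\}.$$

*Proof.* With $u$ members unavailable, $\xi(C)=|C|-u/\delta$. A member is pivotal when exactly $\lfloor\delta(d+1)\rfloor$ of the others are unavailable, and this number is a mode of the binomial. The formula for $\mathbb E\,\xi(C)^+$ then follows from (1).

Adding an independent uniform variable on $[-\frac12,\frac12]$ to the binomial gives a density bounded by $\beta(d)$, with variance at most $\delta d+\frac1{12}$. Any density bounded by $\beta$ has variance at least $1/(12\beta^2)$. This proves the bound on $\beta(d)$. Since $\delta\le\frac12$, it also gives $\mathbb E\,\xi(C)^+\ge\frac12|C|/\sqrt{6|C|}\ge\sqrt{|C|}/5$.

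Finally, $\mathbb E\,\xi(C)^+=\frac12\mathbb E|\xi(C)|$ and $\operatorname{Var}\xi_i\le1/\delta$, so Cauchy–Schwarz gives the upper bound. ∎

**Proof of Lemma 4.2.** As $v\to\infty$, we have $B\to\infty$ and $\gamma\to(a_\infty-a_0)/c$. Also $n\ge v$. So for large $K$,
$$B\ge\bar m,\qquad \gamma v-1/c-\bar m\ge2B,\qquad e^{-B/(4\bar m)}\le1/n,\qquad \ell/n<c .$$
All quotas lie in $[0,\bar m]$. Step 3 is reached only when $M\ge B$, so Definition 3.1 is satisfied.

Fix $i$ and suppose the others follow their quotas. Their $z_j$ are then independent Bernoulli$(1-\delta)$ variables. The sum $\sum_{j\ne i}z_j\hat m_j$ has mean at least $\gamma v-1/c-\bar m\ge2B$. By the multiplicative Chernoff bound, it is below $B$ with probability at most $e^{-B/(4\bar m)}$. So whatever $i$ does, the condition in Step 2 holds with probability at most $1/n$.

Contributions above $\bar m$ give negative utility. For $m\le\bar m$, let $\phi(m)$ be the expectation of $y_i$ when $i$ contributes $m$. In Step 2 we have $y_i\le a_0$, and in Step 3 we have
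$$y_i=a_0+c\gamma\,\mathbf 1\{i\in N[T(z)]\}.$$
On each of the intervals $[0,\hat m_i)$ and $[\hat m_i,\bar m]$, the contribution affects $y_i$ only in Step 2. So $\phi$ is $(\ell/n)$-Lipschitz on each interval, and utility decreases on each. Only $0$ and $\hat m_i$ remain to be compared. If $\hat m_i>0$, then
$$\phi(\hat m_i)-\phi(0)\ge c\gamma\,\mathrm{Inf}_i-1/n=c\hat m_i .$$
Thus the quota is a best response. The expected total is at least $\gamma v-1/c$, which gives the claim for large $K$. ∎

**Proof of Theorem 4.3.** An available agent can imitate an unavailable one. So in any equilibrium,
$$c\,\mathbb E[m_i\mid x_i=1]\le\mathbb E[y_i\mid x_i=1]-\mathbb E[y_i\mid x_i=0].$$
By (1), $c\,\mathbb Em_i\le\mathbb E[\xi_iy_i]$. Let $T_u=\{j:q_j>u\}$. Then $y_i>u$ exactly when $i\in N[T_u]$, and hence
$$c\,\mathbb EM\le\mathbb E\int_0^{a_\infty}\xi(N[T_u])\,du\le a_\infty\mathcal R(G).$$

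For the lower bound, let $T(x)$ maximize $\xi(N[T])$. Suppose a maximizing audience contains $i$ when $x_i=0$. After $x_i$ is raised to $1$, that audience strictly beats every audience omitting $i$. So all influences are nonnegative, and this is a release rule of value $\mathcal R(G)$.

Both $\emptyset$ and $[n]$ are audiences, so $\mathcal R(G)\ge\sqrt n/5$ by Lemma B.1. Lemma 4.2 therefore applies for all large $n$, uniformly in $G$ and $\delta$. ∎

## C Proofs from Section 4.2 (Clubs)

Write $\kappa=\kappa(G)$ and $\Lambda=\log_2n+3$.

**Proof of Theorem 4.5(i).** A member of $C_j$ is in the audience exactly when $\xi(C_j)\ge0$. Agents in no club have zero influence. So the value of a club rule is $\sum_j\mathbb E\,\xi(C_j)^+$, and Lemma B.1 gives the upper bound.

For the lower bound, take $T$ attaining $\kappa$, set $C_j=P_j(T)$, and discard hubs with empty clubs. Then apply Lemma B.1 again. ∎

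We prepare for part (ii) with three lemmas.

**Lemma C.1.** *Suppose weights $\theta_i\ge0$ satisfy $\sum_{i\in N[j]}\theta_i^2\le1$ for every $j\in T$. Then*
$$\sum_{i\in N[T]}\theta_i\le2\kappa\sqrt\Lambda .$$

*Proof.* Consider the following random process. At time zero all members of $T$ are alive, and each begins its first *epoch*.

- When $j$ begins an epoch, it *claims* the set $F$ of its unclaimed private neighbors, relative to the members currently alive.
- The epoch lasts for time $\|\theta_F\|=(\sum_{i\in F}\theta_i^2)^{1/2}$, which may be zero.
- At the end of the epoch, $j$ tosses a fair coin and either dies or begins another epoch.

Simultaneous tosses are handled one at a time in a fixed order. Almost surely everyone dies after finitely many tosses. Let $\tau$ be the time of the last death.

*Each $i\in N[T]$ is claimed with probability at least $\frac12$.* If $i$ is a private neighbor at the start, it is claimed at once. Otherwise, consider the toss after which only one member of $T\cap N[i]$ is alive. That member survives its next toss with probability $\frac12$, and then claims $i$.

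*The claimed weight is at most $\kappa\tau$.* An epoch that claims $F$ claims weight at most $\sqrt{|F|}\,\|\theta_F\|$, which is $\sqrt{|F|}$ times its duration. Private neighbors stay private when other members die. So at every moment, the values $\sqrt{|F|}$ of the running epochs sum to at most $\kappa$. Integrating over time gives the bound.

*Finally, $\mathbb E\tau\le\sqrt\Lambda$.* The sets claimed by $j$ are disjoint subsets of $N[j]$, so the squared durations of its epochs sum to at most $1$. If $j$ has $g_j$ epochs, it therefore lives for time at most $\sqrt{g_j}$. Also,
$$\mathbb E\max_jg_j\le\sum_{t\ge0}\min(1,n2^{-t})\le\Lambda .$$
Jensen's inequality gives $\mathbb E\tau\le\sqrt\Lambda$.

Together, these three facts give $\frac12\sum_{i\in N[T]}\theta_i\le\kappa\sqrt\Lambda$. ∎

**Lemma C.2.** *Every nonempty $T$ carries a probability distribution $\nu$ such that the numbers $\rho_i=\nu(T\cap N[i])$ satisfy*
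$$\sum_{i\in N[T]}1/\rho_i\le4\kappa^2\Lambda .$$

*Proof.* Choose $\nu$ minimizing the left side, and call the minimum $V$. It is finite because the uniform distribution gives a finite value.

Moving $\nu$ toward the point mass at any $j\in T$ cannot decrease the sum. Differentiating in that direction gives $\sum_{i\in N[j]}\rho_i^{-2}\le V$. So Lemma C.1 applies to $\theta_i=1/(\rho_i\sqrt V)$. These weights sum to $\sqrt V$, and hence $\sqrt V\le2\kappa\sqrt\Lambda$. ∎

The next lemma is a form of the bound of Russo and Zou (2016). Here $I$ denotes mutual information in nats.

**Lemma C.3.** *For every random vector $W\in\mathbb R^n$ with finitely many values,*
$$\mathbb E\langle\xi,W\rangle\le\delta^{-1}\sqrt{I(\xi;W)\,\mathbb E\|W\|^2/2}.$$

*Proof.* For $\lambda>0$, let $f=\lambda\langle\xi,W\rangle-\lambda^2\|W\|^2/(8\delta^2)$. Each score lies in an interval of length $1/\delta$. By Hoeffding's lemma, $e^f$ has mean at most $1$ under the product of the marginals of $\xi$ and $W$. The Donsker–Varadhan inequality then gives $\mathbb Ef\le I(\xi;W)$ under their joint law. Optimizing over $\lambda$ proves the lemma. ∎

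We now use chaining with mutual information (Asadi et al., 2018; Zhou et al., 2022). The telescoping of entropies below resembles that in correlation rounding (Raghavendra and Tan, 2012).

**Proof of Theorem 4.5(ii).** For each value of $\xi$, fix a maximizer $T$ and a distribution $\nu$ from Lemma C.2. Put $S=N[T]$, so that $\mathcal R(G)=\mathbb E\,\xi(S)$. If $T$ is empty, let $\nu$ be the point mass on a dummy symbol with empty neighborhood.

Given $\xi$, draw $J_1,J_2,\dots$ independently from $\nu$. Throughout, $k$ ranges over $1,2,4,8,\dots$. Set
$$A_k=(J_1,\dots,J_k),\qquad A_k'=(J_{k+1},\dots,J_{2k}).$$

*Step 1: samples approximate the audience.* Let
$$D_k=\mathbb E\,|S\setminus N[A_k]|=\mathbb E\sum_{i\in S}(1-\rho_i)^k .$$
Since $k(1-\rho)^k\le2\int_{k/2}^ke^{-\rho u}\,du$, we have $\sum_kk(1-\rho)^k\le2/\rho$. Lemma C.2 and the bound $\rho_i\le1$ now give
$$\sum_kkD_k\le8\kappa^2\Lambda,\qquad \mathbb E|S|\le4\kappa^2\Lambda.\tag{3}$$

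*Step 2: two samples share little information.* Let $h(k)$ be the entropy of $A_k$, and put $I_k=I(A_k;A_k')=2h(k)-h(2k)$. The following sum telescopes:
$$\sum_k\frac{I_k}k=2\sum_k\Big(\frac{h(k)}k-\frac{h(2k)}{2k}\Big)\le2h(1)\le2\Lambda.\tag{4}$$
The last step uses $h(1)\le\ln(n+1)\le\Lambda$.

*Step 3: replace each sample by a prediction.* Given $A_k$, draw $Z_k$ from the conditional law of $A_k'$ given $A_k$, using fresh randomness. Put $S_k=N[Z_k]$.

Then $\xi\to A_k\to Z_k$ is a Markov chain, and $(A_k,Z_k)$ has the same law as $(A_k,A_k')$. Data processing gives $I(\xi;Z_k)\le I_k$. The triangle inequality gives
$$\mathbb E|S\triangle S_k|\le D_k+\mathbb E\,|N[A_k]\triangle N[A_k']|\le3D_k .$$
Carry out this construction with a fresh sample $A_k$ for each $k$, so that the $Z_k$ are conditionally independent given $\xi$. Since $D_{2k}\le D_k$, we obtain
$$I(\xi;Z_k,Z_{2k})\le I_k+I_{2k},\qquad \mathbb E|S_k\triangle S_{2k}|\le6D_k.\tag{5}$$

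*Step 4: sum over scales.* Since $D_k\to0$,
$$\mathcal R(G)=\mathbb E\,\xi(S_1)+\sum_k\mathbb E[\xi(S_{2k})-\xi(S_k)].$$
We have $\mathbb E|S_1|=\mathbb E|N[J_2]|\le\mathbb E|S|$ and $I_1\le h(1)\le\Lambda$. By Lemma C.3 and (3), the first term is at most $\sqrt2\,\kappa\Lambda/\delta$.

For the other terms, apply Lemma C.3 to $W=\mathbf 1_{S_{2k}}-\mathbf 1_{S_k}$ and use (5). By Cauchy–Schwarz, their sum is at most
$$\frac1\delta\sum_k\sqrt{3D_k(I_k+I_{2k})}\le\frac1\delta\Big(3\sum_kkD_k\Big)^{1/2}\Big(\sum_k\frac{I_k+I_{2k}}k\Big)^{1/2}.$$
By (3) and (4), this is at most $\delta^{-1}\sqrt{24\kappa^2\Lambda\cdot6\Lambda}=12\kappa\Lambda/\delta$. Since $12+\sqrt2<14$, the claim follows. ∎

**Proof of Theorem 4.5(iii).** Define *boxes* recursively. A box of height $0$ is a single agent, called a *leaf*. A box of height $h\ge1$ has two *sides*. Each side consists of a *block* of $4^H16^h$ *plain* agents and four boxes of height $h-1$. By induction, a box of height $h$ contains at most $4\cdot4^H16^h$ plain agents.

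The vertices of $G$ form one box of height $H$. It has $8^H$ leaves, and $2\cdot64^H\le n\le5\cdot64^H$. The leaves form a clique, and so do the plain agents. A leaf and a plain agent are adjacent exactly when they lie on opposite sides of some box.

*The club number is small.* Take a box of height $h$ and a set $T$ of its leaves. Let $p_j$ count the plain agents of this box that lie in $P_j(T)$. We show by induction that
$$\sum_{j\in T}\sqrt{p_j}\le4\cdot2^H4^h .$$
This is trivial for $h=0$. For $h\ge1$ there are two cases.

- Suppose $|T|\le1$ or $T$ meets both sides. A leaf is adjacent to every plain agent on the other side, so at most two of the $p_j$ are nonzero. Each has $\sqrt{p_j}\le2\cdot2^H4^h$.
- Suppose $|T|\ge2$ and $T$ lies on one side. No plain agent on the other side is private, and the block on the same side is not reached. Plain agents in each of the four smaller boxes are reached only by members of $T$ in that box. Summing the four inductive bounds gives the claim.

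Now let $T$ be any set of vertices. If it contains a plain agent, then at most one of its members has plain private neighbors. So in all cases plain agents contribute at most $4\cdot8^H$ to $\sum_j\sqrt{|P_j(T)|}$. Leaves add at most $8^H$. Hence $\kappa\le5\cdot8^H$.

*The Rademacher complexity is large.* Start at the outermost box and compare the total scores of its two blocks. Enter the side with the smaller score, breaking ties in a fixed way, and repeat in each of its four boxes. Let $T$ be the set of leaves reached.

Then $N[T]$ consists of all leaves and all plain agents on the sides not entered. Scores that were never examined contribute zero in expectation. A visited box of height $h$ contributes the larger of two independent block scores $X,X'$. By Jensen's inequality and Lemma B.1,
$$\mathbb E\max(X,X')\ge\mathbb EX^+\ge2^H4^h/5 .$$
There are $4^{H-h}$ visited boxes of height $h$. Summing over $h=1,\dots,H$ gives $\mathcal R(G)\ge H8^H/5\ge H\kappa/25$. ∎

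**Proof of Remark 4.6.** A rule with $r$ one-member clubs has value $(1-\delta)r$.

Conversely, take an inclusion-minimal $T$ with a given audience. Every member of $T$ has a private neighbor, so $|T|\le r$. There are therefore at most $(en/r)^r$ audiences. Apply Lemma C.3 to the indicator of the optimal audience, bounding mutual information by entropy. ∎

## D Proofs from Section 4.3 (Worst-Case Networks)

Part (i) combines vertex deletion, as in proofs of the Caro–Wei bound, with the random sampling used for unique coverage (Demaine et al., 2008).

**Proof of Theorem 4.7(i).** *Pruning.* Put $L=1/(12\delta)$. Delete vertices one at a time for as long as some deletion increases $\Psi$ of the remaining graph. Let $U$ be the final vertex set and $e_j$ the degrees in $G[U]$. Then $\Psi(G[U])\ge\Psi(G)$.

Deleting a vertex $i\in U$ does not increase $\Psi$. Summing over its neighbors in $U$, we get
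$$\frac12\sum_{j\sim i}(e_j+L)^{-3/2}\le\sum_{j\sim i}\Big[(e_j-1+L)^{-1/2}-(e_j+L)^{-1/2}\Big]\le(e_i+L)^{-1/2}.$$
Hölder's inequality now gives
$$\sum_{j\sim i}(e_j+L)^{-1}\le e_i^{1/3}\big(2(e_i+L)^{-1/2}\big)^{2/3}\le2^{2/3}.\tag{6}$$

*The rule.* For $j\in U$, let $C_j=N[j]\cap U$. Call $j$ *small* if $\delta|C_j|<1$ and *large* otherwise. Every small vertex is a *candidate*. Each large vertex is independently a candidate with probability $p_j=2/(9|C_j|)$. Release the model to each candidate $j$ with $\xi(C_j)\ge0$.

This rule is monotone in $x$. So $\mathrm{Inf}_i$ is the probability that $i$ is pivotal for its own membership in the audience.

*Its value.* A large $j$ has $e_j+L\le\frac{13}{12}|C_j|$ and $|C_j|\ge2$. By (6), every $i\in U$ satisfies
$$\sum_{\text{large }j\in C_i}p_j\le\frac29\Big(\frac{13}{12}\,2^{2/3}+\frac12\Big)<\frac12 .$$
When $i$ is unavailable, no small vertex of $C_i$ receives the model. Hence $i$ is pivotal in each of the following disjoint events.

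- A given large $j\in C_i$ is the only large candidate in $C_i$, and $i$ is pivotal for $\xi(C_j)\ge0$. This has probability at least $p_j\beta(e_j)/2$.
- The vertex $i$ is small, $C_i$ has no large candidate, and all other members of $C_i$ are available. For small $i$, this has probability at least $\beta(e_i)/2$.

Sum over $i\in U$. Each large $j$ is counted $|C_j|$ times, so Lemma B.1 gives
$$\sum_i\mathrm{Inf}_i\ge\frac19\sum_{j\in U}\beta(e_j)\ge\frac19\Psi(G[U])\ge\frac19\Psi(G).$$
Multiplying by $1-\delta\ge\frac12$ proves the lower bound.

*Cliques.* In a disjoint union of cliques $C$, the audiences are the unions of cliques. So $\mathcal R(G)=\sum_C\mathbb E\,\xi(C)^+$. By Lemma B.1, an agent of degree $d$ accounts for at most
$$\min\Big\{1,\frac1{2\sqrt{\delta(d+1)}}\Big\}\le\frac2{\sqrt{1+12\delta d}} .$$
The inequality follows by treating $\delta d\le\frac14$ and $\delta d>\frac14$ separately. ∎

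Part (ii) uses two known results.

- **Gaussian isoperimetry** (Borell, 1975). A $1$-Lipschitz function of a standard Gaussian vector lies within $\varepsilon$ of its median with probability at least $2\Phi(\varepsilon)-1$. Here $\Phi$ is the standard normal distribution function.
- **High-dimensional central limit theorem** (a special case of Chernozhukov et al., 2017, Proposition 2.1). Take $N\ge4$ independent centered vectors in $\mathbb R^p$, $p\ge3$, with entries bounded in absolute value by $\eta$. Suppose every coordinate of their sum has variance $1$. Then the sum and the centered Gaussian vector with the same covariance assign probabilities to any axis-parallel rectangle that differ by at most an absolute constant times $(\eta^2\ln^7(pN))^{1/6}$.

**Proof of Theorem 4.7(ii).** For an integer $t$, release the model to $j$ when at most $t$ agents in $N[j]$ are unavailable. Let $Y_i$ be the minimum, over $j\in N[i]$, of the number of unavailable agents in $N[j]\setminus\{i\}$. Then $\mathrm{Inf}_i=\Pr[Y_i=t]$. By vertex-transitivity, this does not depend on $i$.

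Put $s=\sqrt{d\delta(1-\delta)}$. The variable $(\delta d-Y_i)/s$ is the maximum of $d+1$ standardized sums, which together involve between $d$ and $d^2$ agents. Apply the central limit theorem with $\eta=1/s$. The distribution function of this variable is then uniformly within $o(1)$ of that of a maximum of jointly Gaussian standard normal variables.

That maximum has no atoms and is a $1$-Lipschitz function of a standard Gaussian vector. So for fixed $\varepsilon>0$, the variable $Y_i$ lies in some interval of length $2\varepsilon s$ with probability at least $2\Phi(\varepsilon)-1-o(1)$. Some integer $t$ therefore satisfies
$$\Pr[Y_i=t]\ge\frac{2\Phi(\varepsilon)-1-o(1)}{2\varepsilon s+1}.$$
Letting $d\to\infty$ and then $\varepsilon\to0$ gives $\max_t\Pr[Y_i=t]\ge(1-o(1))/(s\sqrt{2\pi})$. Multiplying by $(1-\delta)n$ proves the bound.

For disjoint cliques, $\mathcal R(G)=(1-\delta)n\beta(d)$. Stirling's formula gives $\beta(d)\sim1/(s\sqrt{2\pi})$, so equality holds asymptotically. ∎
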